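# Scaled genetic algorithms without annealing of crossover: convergence for every population size and a sharp threshold for the selection pressure

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmitt (Theoret. Comput. Sci. 310 (2004) 181) proved that a genetic algorithm with annealed mutation rate $\mu(t)$ and scaled fitness $f^{g(t)}$ converges to global optima, provided that the population size $s$ exceeds the genome length, mutation is fully positive, and the crossover rate is annealed to zero. For fitness functions that do not depend on the population, we replace these three conditions by an upper bound on the selection pressure, and we show that the bound is sharp.

Let $R$ be the largest fitness ratio between two creatures one mutation apart, and suppose that $\mu(t)R^{sg(t)}$ is bounded. Then, for every $s\ge2$ and every crossover that preserves gene frequencies, applied at any rate, the algorithm converges if and only if a series of Hajek's type diverges.

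Conversely, let $s\ge4$ be even, $0<\kappa<s\log R$ and $c\ge0$. On all sufficiently long genomes we construct a fitness function with ratio at most $R$ that defeats every schedule with $\mu(t)\ge\mathrm{const}\cdot e^{-\kappa g(t)}$ and crossover rate at least $\mathrm{const}\cdot\mu(t)^c$. This holds for one-cutpoint, two-cutpoint and uniform crossover. Thus no polynomial annealing of these operators moves the threshold.

*Keywords:* Asymptotic convergence of genetic algorithms; Constant crossover rate; Single-spot mutation; Power-law scaled selection; Simulated annealing

## 0. Introduction

The purpose of this paper is to determine when the main result of Schmitt [9, Theorem 3.3.2] holds without annealing of crossover. In that theorem, a genetic algorithm acts on populations of $s$ creatures, each a word of length $\ell$. The mutation rate $\mu(t)$ decreases to zero. Selection is proportional to $f^{g(t)}$, where $g(t)$ grows like $B\log t$ and $B$ is sufficiently large. Convergence to global optima is proved under three further conditions:

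- the population size exceeds $\ell$;
- mutation can turn any population into any other in one step;
- the crossover rate decays like a power of $\mu(t)$.

We assume that $f$ does not depend on the population, and we write $R(f)$ for the largest fitness ratio between creatures one mutation apart. Our results are as follows.

1. *Convergence.* Suppose that
$$\sup_t\ \mu(t)\,R(f)^{s\,g(t)}<\infty. \tag{1}$$
Then, for every $s\ge2$ and every crossover that preserves gene frequencies, the algorithm converges if and only if $\sum_t\mu(t)e^{-sd^*g(t)}=\infty$, where $d^*$ is Hajek's depth of $\log f$. The crossover rate is arbitrary. For power-law schedules strictly inside this range we also obtain a polynomial error bound (Theorem 3.3.1). A single schedule works for all $f$, $\ell$ and $s$ (Corollary 3.3.2).

2. *Sharpness.* For even $s\ge4$ and the usual pairwise crossovers, the exponent in (1) cannot be lowered by any fixed amount, even if crossover is annealed like a fixed, arbitrarily high power of $\mu(t)$. The counterexample, which needs a long genome, defeats the algorithm however slowly it is cooled (Theorem 4.1.1).

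3. *Mutation.* Both results cover single-spot and purely neighborhood-based mutation. They also allow mutation rates chosen at run time, within constant factors of a fixed schedule. These two extensions are proposed after Remark 3.3.6 in [9].

4. *Other crossover operators.* With modified bounds on the selection pressure, we treat gene-lottery crossover at a constant rate when it precedes mutation. We also treat all the annealed operators of [9, Theorem 3.3.2], with no lower bound on $s$ in terms of $\ell$ (Section 5).

The theorem in [9] also admits population-dependent fitness and large $B$, and ours does not. Remark 4.1.3 shows that both restrictions are unavoidable if crossover is not annealed.

The search for an annealing theory of genetic algorithms goes back to Davis and Principe [5]. Cerf [2,3] used large deviations to prove convergence for general irreducible mutation, above a critical population size that depends on the problem. Schmitt [8, Theorem 8.6] does not anneal crossover, but needs a single maximum and commuting operators. Schmitt and Droste [10] carry the approach of [9] over to genetic programming, again with annealed crossover.

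The closest earlier work is that of Albuquerque and Mazza [1], de Silva and Suzuki [6], and Suzuki [12]. In [1], an algorithm without crossover is made asymptotically equivalent to simulated annealing. The papers [6,12] give sufficient conditions for the *stationary* distribution to concentrate on the optimum as mutation vanishes and selection grows, and [6] does so for a fixed crossover probability. The link between rare mutation and Boltzmann distributions is also familiar in population genetics [11]. We claim no novelty for these principles.

The form of our series is due to Hajek [7] and was extended to non-reversible chains by Tsitsiklis [13]. Section 3.2 proves the version we need by balancing flows across cuts, an idea of Connors and Kumar [4]. What is new, to our knowledge, is the exact threshold between mutation and selection in the presence of crossover. It rests on the estimate in Proposition 3.1.2 and the matching construction in Section 4.

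The threshold has a simple explanation. A population needs $m$ mutations to acquire the letters of a creature at distance $m$. Crossover may then assemble these letters without the consent of selection. Condition (1) makes each additional mutation at least as improbable as the selection step it could replace. The counterexample shows that crossover really can replace selection along a long descent, while being used so seldom that its rate does not matter.

## 1. Notation and preliminaries

### 1.1. Creatures and populations

The alphabet $\mathscr A$ is the vertex set of a finite connected graph with at least two vertices. Examples are the complete graph and the graph of close neighbors in [9, Section 1.5]. The set of creatures is $\mathscr C=\mathscr A^\ell$.

Two creatures are *neighbors*, written $x\sim y$, if they differ at exactly one spot and their letters there are adjacent. Paths in $\mathscr C$ refer to this relation. The graph distance $\Delta(x,y)$ is the sum of the distances between corresponding letters.

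A population is an element of $\mathscr C^s$, where $s\ge2$. We write $[x]=(x,\dots,x)$ for a *uniform* population, and $[S]=\{[x]:x\in S\}$ for $S\subset\mathscr C$.

### 1.2. The fitness landscape

Let $f:\mathscr C\to(0,\infty)$ be non-constant, with set of maximizers $\mathscr C_{\max}$. Put $F=\log f$ and
$$R(f)=\max_{x\sim y}\frac{f(x)}{f(y)},\qquad \rho_2(f)=\frac{\max f}{\max_{x\notin\mathscr C_{\max}}f(x)} .$$
Some optimal creature has a non-optimal neighbor, so $1<\rho_2(f)\le R(f)$.

The *barrier* from $x$ to $z$ is
$$b(x,z)=F(x)-\max_\gamma\min_{w\in\gamma}F(w),$$
where $\gamma$ runs over the paths from $x$ to $z$, endpoints included. We have $b(x,z)\ge(F(x)-F(z))^+$, with equality for neighbors. Reversing paths gives
$$b(z,x)=b(x,z)+F(z)-F(x). \tag{2}$$

The *depth* of $x$ is $d(x)=\min\{b(x,z):F(z)>F(x)\}$, with $d(x)=\infty$ for optimal $x$. Let $d^*$ be the largest depth of a non-optimal creature. For $\eta\ge0$, put $\Omega_\eta=\{x:d(x)>\eta\}$.

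**Lemma 1.2.1.**

1. *Every $x\notin\Omega_\eta$ is joined to $\Omega_\eta$ by a path on which $F\ge F(x)-\eta$.*
2. *If $x$ is not optimal and $z\in\Omega_{d(x)}$, then $b(z,x)>d(x)$. If $z$ is optimal, then $b(z,x)\ge d(x)+\log\rho_2(f)$.*

**Proof.** A creature $x\notin\Omega_\eta$ is joined to a fitter one by a path on which $F\ge F(x)-\eta$. Repeating this finitely often proves statement 1.

If $F(z)>F(x)$, then $b(x,z)\ge d(x)$, and both claims of statement 2 follow from (2). Suppose that $F(z)\le F(x)$ and $b(z,x)\le d(x)$. Then we can go from $z$ to $x$, and on to a creature fitter than $x$, with $F\ge F(z)-d(x)$ throughout. This gives $d(z)\le d(x)$, contradicting $z\in\Omega_{d(x)}$. □

### 1.3. The algorithm

Throughout, $\mu(t)\in(0,1]$ is a deterministic non-increasing sequence tending to $0$, and $g(t)>0$ is a deterministic non-decreasing sequence tending to $\infty$. Step $t\ge1$ turns the population $X_t$ into $X_{t+1}$. It applies crossover and mutation, in either order, and then selection.

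The operators may depend on the history of the run, so $(X_t)$ need not be a Markov chain. Every hypothesis on an operator is understood conditionally on all that precedes its application. We say that the algorithm *converges* if
$$\lim_{t\to\infty}\mathbf P(X_t\in[\mathscr C_{\max}])=1$$
for every initial population.

The letter $K$ denotes constants that may change from line to line. They may depend on $f$, $\mathscr A$, $\ell$, $s$ and the constants in the hypotheses, but not on time or history.

## 2. The genetic operators

### 2.1. Mutation

The mutation operator replaces some letters of the population by different letters. Each replacement counts as one *mutation*. We always assume the following for step $t$.

- **(M1)** For each $k\ge1$, at least $k$ mutations occur with probability at most $K\mu(t)^k$.
- **(M2)** Any prescribed replacement of one letter by an adjacent letter occurs, with no other change, with probability at least $\mu(t)/K$.
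- **(M3)** No mutation occurs with probability at least $1/K$.

Mutation is *local* if letters are only ever replaced by adjacent letters.

For examples, let the actual rate be chosen at run time in $[\mu(t)/A,\ \min\{A\mu(t),1/2\}]$, where $A$ is a constant. Multiple-spot mutation [9, Definition 2.2.1] then satisfies (M1)–(M3) and is local in each of two cases. If its noise parameter $\mu_0$ is bounded away from zero, take the complete graph on $\mathscr A$. If $\mu_0=0$, take the graph of close neighbors. The same holds for single-spot mutation, which with the chosen probability alters one uniformly drawn spot of the whole population.

### 2.2. Crossover

Crossover is always assumed to fix uniform populations. We call it *conservative* if, for every spot $\lambda\le\ell$, it preserves the multiset of the $s$ letters at spot $\lambda$. Nothing is required of its rate or of the choice of mates.

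*Regular crossover* [9, Section 2.4], defined for even $s$, is conservative. It treats the pairs in positions $(1,2),(3,4),\dots$ independently. With probability $\chi_t$, a pair undergoes one-cutpoint, two-cutpoint or uniform crossover.

**Lemma 2.2.1.** *Suppose that the creatures of a pair agree at their first two spots. Regular crossover leaves the pair unchanged with probability at least $2^{-\ell}$. For $2\le\lambda<\ell$, it exchanges their heads of length $\lambda$ with probability at least $2^{-\ell}\chi_t$.*

**Proof.** The exchange is produced by the cutpoint $\lambda$, by the cutpoints $\{1,\lambda\}$, or by one mask of uniform crossover. Given that crossover is applied, each of these has probability at least $2^{-\ell}$. For $\lambda=2$ the exchange changes nothing, and $1-\chi_t+2^{-\ell}\chi_t\ge2^{-\ell}$. □

### 2.3. Selection

Selection makes $s$ independent draws from a population $q$. Each position of $q$ is drawn with probability proportional to $f^{g(t)}$. Put $\theta=s^{-s}$. The following bounds are immediate.

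**Lemma 2.3.1.**

1. *Any prescribed population made of fittest members of $q$ is selected with probability at least $\theta$.*
2. *If $w$ occurs in $q$, a draw gives $z$ with probability at most $s\,e^{-g(t)(F(w)-F(z))^+}$.*
3. *If $z$ occurs in $q$ and all members of $q$ equal $x$ or $z$, a draw gives $z$ with probability at least $s^{-1}e^{-g(t)(F(x)-F(z))^+}$.*

## 3. Convergence of scaled genetic algorithms

### 3.1. Transitions between uniform populations

Let $t^+$ be the first time after $t$ at which the population is uniform. The steps $t,\dots,t^+-1$ form the *excursion* starting at $t$. By Lemma 2.3.1.1, every selection ends the excursion with probability at least $\theta$. At any moment, the expected number of selections remaining in it is therefore at most $1/\theta$.

On the event $X_t=[x]$, let $Q_t(x,z)$ be the probability of $X_{t^+}=[z]$, given the history up to time $t$.

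**Lemma 3.1.1.**

1. *For fixed $k\ge1$, given any history up to time $t$, the excursion starting at $t$ contains at least $k$ mutations with probability at most $K\mu(t)^k$.*
2. *For $1\le j<T$, we have $\mathbf P(X_T\text{ is not uniform})\le(1-\theta)^j+Kj\mu(T-j)$. In particular, this probability tends to $0$.*

**Proof.** Let $\pi_k$ be the essential supremum of the probability in statement 1 over all starting times $u\ge t$ and all histories. Splitting according to the number of mutations in the first step gives
$$\pi_k\le K\mu(t)^k+\sum_{j=1}^{k-1}K\mu(t)^j\pi_{k-j}+(1-\theta)\pi_k .$$
Statement 1 follows by induction on $k$.

The population $X_T$ is uniform if the last $j$ steps contain no mutation and one of their selections produces a uniform population. This proves statement 2. □

The next estimate holds whatever a conservative crossover does.

**Proposition 3.1.2.** *Let mutation be local and crossover conservative. Write $\mu=\mu(t)$ and $\varepsilon=e^{-sg(t)}$. For $x\ne z$, put*
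$$m=\Delta(x,z),\qquad F_-=\min\{F(w):\Delta(x,w)<m\},\qquad \xi=(F_--F(z))^+ .$$

1. *If $m=1$, then $Q_t(x,z)\ge K^{-1}\mu\,\varepsilon^{(F(x)-F(z))^+}$.*
2. *$Q_t(x,z)\le K\mu^m(\mu+\varepsilon^\xi)$.*
3. *If (1) holds, then $Q_t(x,z)\le K\mu\,\varepsilon^{b(x,z)}$.*

**Proof.** *Part 1: Proof of statement 1.* With probability at least $\mu/K$, one copy of $x$ mutates to $z$ and nothing else mutates. The creatures then differ at only one spot, so conservative crossover can only permute them. Apply Lemma 2.3.1.3 to each of the $s$ draws.

*Part 2: Excursions with at most $m$ mutations.* Suppose that the excursion leads from $[x]$ to $[z]$ with at most $m$ mutations. Let $A_\lambda$ be the set of letters that occur at spot $\lambda$ at some moment of the excursion. It is connected and contains $x_\lambda$ and $z_\lambda$. Each of its letters other than $x_\lambda$ was created by a mutation. Hence
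$$m\le\sum_\lambda(\#A_\lambda-1)\le\#\{\text{mutations}\}\le m .$$
Equality holds throughout, with two consequences.

First, $A_\lambda$ is the vertex set of a shortest path from $x_\lambda$ to $z_\lambda$. Every creature $w\neq z$ that occurs therefore satisfies $\Delta(x,w)<m$.

Second, there are exactly $m$ mutations. Each letter of $A_\lambda\setminus\{x_\lambda\}$ is produced by exactly one of them, and $x_\lambda$ by none.

Let $q$ be the population submitted to the last selection. We claim that $q\ne[z]$. The population $X_{t^+-1}$ is either $[x]$ or non-uniform, so at some spot $\lambda$ it has a letter other than $z_\lambda$. If $q=[z]$, then, since crossover is conservative, a mutation in the last step produced $z_\lambda$ at that spot. By the second consequence, this letter had not occurred there before, and it was produced only once. So exactly one member of $q$ carries it, contradicting $s\ge2$.

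Thus $q$ contains a creature $w$ with $\Delta(x,w)<m$.

*Part 3: Proof of statement 2.* More than $m$ mutations occur with probability at most $K\mu^{m+1}$.

Call a selection in the excursion *critical* if at least $m$ mutations precede it in the excursion and its input contains some $w$ with $\Delta(x,w)<m$. Whether a selection is critical is known before it is carried out. By Lemma 3.1.1.1, the expected number of critical selections is at most $K\mu^m/\theta$. By Lemma 2.3.1.2 and the monotonicity of $g$, each of them produces $[z]$ with probability at most $s^s\varepsilon^\xi$.

By Part 2, an excursion that reaches $[z]$ with at most $m$ mutations ends in a critical selection. Statement 2 follows.

*Part 4: Proof of statement 3.* Put $D=\log R(f)$, so that (1) reads $\mu\le K\varepsilon^D$. We have $F_-\ge F(x)-(m-1)D$. A shortest path from $x$ to $z$ therefore gives
$$b(x,z)\le F(x)-\min\{F_-,F(z)\}\le(m-1)D+\xi .$$
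The last creature before $z$ on this path shows that $\xi\le D$. Hence
$$\mu^m(\mu+\varepsilon^\xi)\le K\mu\,\varepsilon^{(m-1)D+\xi}\le K\mu\,\varepsilon^{b(x,z)}. \qquad\square$$

### 3.2. The flow inequality

Fix a time $t_1$. Until the end of the proof of Corollary 3.2.3, probabilities are conditional on the history up to $t_1$. Let $\tau\ge t_1$ be a stopping time, possibly infinite, and let $I_t(x)$ be the indicator of $\{t_1\le t<\tau,\ X_t=[x]\}$.

For $S\subset\mathscr C$, call a time $t$ with $X_t$ uniform an *entry* into $S$ if $X_t\notin[S]$ and $X_{t^+}\in[S]$. Define an *exit* from $S$ symmetrically. Put $\iota(S)=0$ if $X_{t_1}\in[S]$, and $\iota(S)=1$ otherwise.

**Lemma 3.2.1.** *For every deterministic non-increasing sequence $w(t)\in[0,1]$,*
$$\mathbf E\sum_t w(t)\sum_{x\notin S,\,y\in S}I_t(x)Q_t(x,y)\ \le\ \iota(S)+\mathbf E\sum_t w(t)\sum_{x\in S,\,y\notin S}I_t(x)Q_t(x,y).$$

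**Proof.** The two expectations are the expected total weights of the entries and of the exits in $[t_1,\tau)$. Entries and exits alternate. Match each entry with the exit just before it, which has at least the same weight. At most one entry remains unmatched, and none does if $X_{t_1}\in[S]$. □

For the rest of Section 3.2, let $\varepsilon(t)\in(0,1]$ be any deterministic non-increasing sequence tending to $0$. Assume that, for all sufficiently large $t$,
$$Q_t(x,y)\ge K^{-1}\mu(t)\,\varepsilon(t)^{(F(x)-F(y))^+}\quad(x\sim y), \tag{3}$$
$$Q_t(x,z)\le K\mu(t)\,\varepsilon(t)^{b(x,z)}\quad(x\ne z). \tag{4}$$
We take $t_1$ so large that these hold for $t\ge t_1$.

**Proposition 3.2.2** (flow inequality). *For $h\in\mathbf R$, put*
$$u(x)=\mathbf E\sum_t I_t(x)\,\mu(t)\,\varepsilon(t)^{(F(x)-h)^+}.$$
*If $x$ is joined to $S_0\subset\mathscr C$ by a path on which $F\ge h$, then*
$$u(x)\le K\Big(\iota(S_0)+\sum_{v\in S_0}u(v)\Big).$$

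**Proof.** Let $S\supset S_0$ with $x\notin S$. Among the edges $y\sim y'$ with $y\notin S$ and $y'\in S$, choose one that maximizes $h'=\min\{F(y),F(y')\}$. The given path crosses from $S$ to its complement, so $h'\ge h$. Every path leaving $S$ uses such an edge, so
$$b(v,z)\ge(F(v)-h')^+\qquad(v\in S,\ z\notin S).$$

Apply Lemma 3.2.1 with $w(t)=\varepsilon(t)^{h'-h}$. On the left, keep only the edge from $y$ to $y'$, and use (3) with $(F(y)-F(y'))^+=F(y)-h'$. On the right, use (4) and the inequality $h'-h+(F(v)-h')^+\ge(F(v)-h)^+$. We obtain
$$u(y)\le K\Big(\iota(S_0)+\sum_{v\in S}u(v)\Big).$$
Start from $S=S_0$, add $y$ to $S$, and repeat. After at most $\#\mathscr C$ repetitions, $x$ has been added. □

**Corollary 3.2.3.**

1. *If $X_{t_1}=[z]$ and $x\ne z$, then*
$$\mathbf P\big(X_t=[x]\text{ for some }t\in(t_1,T]\big)\le K\sum_{t_1\le t<T}\mu(t)\varepsilon(t)^{b(z,x)}.$$
2. *If $\tau$ is the first time $t\ge t_1$ with $X_t\in[\Omega_\eta]$, then*
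$$\mathbf E\sum_{t_1\le t<\tau}\mu(t)\varepsilon(t)^\eta\le K.$$

**Proof.** For statement 1, take $\tau=T$ and $h=F(z)-b(z,x)$. Let $\Gamma$ consist of $z$ and all creatures joined to $z$ by a path on which $F>h$. Then $x\notin\Gamma$, and $b(v,y)\ge F(v)-h\ge0$ for $v\in\Gamma$, $y\notin\Gamma$. A visit to $[x]$ requires an exit from $\Gamma$ before time $T$. By (4), the expected number of such exits is at most $K\sum_{v\in\Gamma}u(v)$. Proposition 3.2.2 with $S_0=\{z\}$ bounds this by $Ku(z)$, which proves the claim.

For statement 2, let $x\notin\Omega_\eta$, and take $h=F(x)-\eta$ and $S_0=\Omega_\eta$. The function $u$ vanishes on $S_0$. Lemma 1.2.1.1 and Proposition 3.2.2 therefore give
$$\mathbf E\sum_t I_t(x)\mu(t)\varepsilon(t)^\eta\le K.$$
The interval $[t_1,\tau)$ is covered by the excursion starting at $t_1$ and the excursions starting at uniform populations before $\tau$. Each has conditional expected length at most $1/\theta$, and $\mu(t)\varepsilon(t)^\eta$ is non-increasing. Summing over $x$ proves the claim. □

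**Proposition 3.2.4.** *Under (3) and (4), the algorithm converges if and only if $\sum_t\mu(t)\varepsilon(t)^{d^*}=\infty$.*

**Proof.** *Part 1: Sufficiency.* Fix a non-optimal $x$, and put $\eta=d(x)\le d^*$. By Lemma 1.2.1.2, there is $\gamma>0$ with $b(z,x)\ge\eta+\gamma$ for all $z\in\Omega_\eta$.

Fix $M>0$. For large $T$, let $t_1$ be the largest time with $\sum_{t_1\le t<T}\mu(t)\varepsilon(t)^\eta\ge M$. This sum is at most $M+1$, and $t_1\to\infty$ as $T\to\infty$.

Let $\tau$ be as in Corollary 3.2.3.2. Markov's inequality gives $\mathbf P(\tau\ge T)\le K/M$. On $\{\tau<T\}$, apply Corollary 3.2.3.1 from time $\tau$, separately for each value of $\tau$. This yields
$$\mathbf P(X_T=[x])\le K/M+K(M+1)\,\varepsilon(t_1)^\gamma .$$
Let $T\to\infty$ and then $M\to\infty$. Together with Lemma 3.1.1.2, this proves convergence.

*Part 2: Necessity.* Suppose that the series converges, and let $d(x)=d^*$. Then $b(x,z)\ge d^*$ for every optimal $z$. By Corollary 3.2.3.1, if $t_1$ is large and $X_{t_1}=[x]$, the algorithm never visits $[\mathscr C_{\max}]$ afterwards with probability at least $1/2$. By (M3), an algorithm started at $[x]$ has $X_{t_1}=[x]$ with positive probability. □

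### 3.3. Convergence to global optima

**Theorem 3.3.1** (Convergence to global optima). *Let $s\ge2$, and let $f$ be a non-constant, positive, population-independent fitness function. Suppose that:*

- *mutation is local and satisfies (M1)–(M3);*
- *crossover is conservative, with arbitrary rate;*
- *the schedules of Section 1.3 satisfy $\sup_t\mu(t)R(f)^{sg(t)}<\infty$.*

*Then the following hold.*

1. *The algorithm converges if and only if $\displaystyle\sum_t\mu(t)\,e^{-s\,d^*g(t)}=\infty$.*
2. *Let $\mu(t)=\phi t^{-a}$ and $g(t)=B\log(t+1)$, with $sB\log R(f)\le a$ and $a+sBd^*<1$. Then, for every initial population,*
$$\mathbf P(X_T\notin[\mathscr C_{\max}])=O\big(T^{-sB\log\rho_2(f)}\log T\big).$$

**Proof.** *Part 1: Proof of statement 1.* Proposition 3.1.2 gives (3) and (4) with $\varepsilon(t)=e^{-sg(t)}$. Apply Proposition 3.2.4.

*Part 2: Proof of statement 2.* Put $\beta=sB$ and $\sigma=\beta\log\rho_2(f)\le a$. Let $\eta_1>\dots>\eta_k$ be the distinct depths of non-optimal creatures. For a large constant $A$, put
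$$n_j=\lceil AT^{a+\beta\eta_j}\log T\rceil .$$
For large $T$ we have $2n_1\le T/2$ and $2n_{j+1}\le n_j$.

Let $\tau_j$ be the first visit to $[\Omega_{\eta_j}]$ at or after time $T-2n_j$. By Corollary 3.2.3.2, any block of $\lceil KT^{a+\beta\eta_j}\rceil$ steps in $[T/2,T]$ contains such a visit with conditional probability at least $1/2$. For $A$ large enough, it follows that
$$\mathbf P(\tau_j>T-n_j)\le T^{-\sigma}.$$

Consider next the event that $\tau_j\le T-n_j$, that $X_{\tau_j}$ is optimal, and that some $[x]$ with $d(x)=\eta_j$ is visited in $(\tau_j,T]$. By Lemma 1.2.1.2 and Corollary 3.2.3.1, its probability is at most
$$Kn_jT^{-a-\beta\eta_j-\sigma}=O(T^{-\sigma}\log T).$$

Suppose that none of these $2k$ exceptional events occurs. Then $\tau_1\le\dots\le\tau_k\le T$. We show by induction on $j$ that $X_{\tau_j}$ is optimal and that no uniform population of depth $\eta_j$ occurs in $[\tau_j,T]$. A non-optimal member of $\Omega_{\eta_j}$ has depth $\eta_i$ for some $i<j$, and these depths are excluded at time $\tau_j$ by the induction hypothesis. So $X_{\tau_j}$ is optimal, and the second assertion follows.

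Thus $X_T$ is either optimal or non-uniform. By Lemma 3.1.1.2 with $j$ a large multiple of $\log T$, it is non-uniform with probability $O(T^{-a}\log T)$. □

**Corollary 3.3.2.** *Let $\mu(t)=\frac12t^{-1/2}$ and $g(t)=\sqrt{\log(t+1)}$. With local mutation and any conservative crossover, the algorithm converges for every alphabet, every $\ell$, every $s\ge2$ and every population-independent $f$.*

**Proof.** For every constant $C$, we have $e^{Cg(t)}=t^{o(1)}$. Hence (1) holds and the series diverges. □

## 4. Sharpness of the threshold

### 4.1. The converse theorem

**Theorem 4.1.1** (Failure beyond the threshold). *Let $s\ge4$ be even, $R>1$, $0<\kappa<s\log R$ and $c\ge0$. For every alphabet and all sufficiently large $\ell$, there is a fitness function $f$ with $R(f)\le R$ and the following property. No algorithm with local mutation and regular crossover converges for $f$ if, for some $\phi>0$ and all $t$,*
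$$\mu(t)\ge\phi\,e^{-\kappa g(t)}\qquad\text{and}\qquad\chi_t\ge\phi\,\mu(t)^c. \tag{5}$$
*For $c=0$, the lower bound on $\ell$ and the function $f$ depend on $s$ and $\kappa$ only through $\kappa/s$.*

The proof is given in Section 4.2. We first combine the two theorems.

**Corollary 4.1.2.** *Fix an even $s\ge4$, $R>1$, $\kappa>0$, $c\ge0$ and $\phi_C\in(0,1]$. Use local mutation, regular crossover and the schedules*
$$\mu(t)=\tfrac12t^{-\kappa B},\qquad g(t)=B\log(t+1),\qquad \chi_t=\phi_C\,\mu(t)^c .$$
*The following are equivalent.*

1. *For every $\ell$ and every $f$ with $R(f)\le R$, the algorithm converges for some $B>0$.*
2. *$\kappa\ge s\log R$.*

**Proof.** If $\kappa\ge s\log R$, Theorem 3.3.1 gives convergence for $B\le1/(\kappa+sd^*)$. Otherwise Theorem 4.1.1 applies, since (5) holds for every $B$. □

**Remark 4.1.3.** Neither of our two restrictions relative to [9] can be dropped.

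*Large $B$.* Take $c=0$, $R=e$ and $\kappa=s/2$. The resulting $\ell$ and $f$ do not depend on $s$. With any constant positive crossover rate, the schedules $\mu(t)=\phi t^{-a}$ and $g(t)=B\log(t+1)$ fail on this $f$ for every even $s\ge4$ and every $B\ge2a/s$. So annealing of crossover cannot simply be deleted from [9, Theorem 3.3.2], however large $s$ and $B$ are.

*Population-dependent fitness.* Assign the value $1$ to the $f$-fittest members of a population and $0$ to the others. This fitness function satisfies the conditions of [9, Section 2.6], and the resulting selection does not depend on $g$. It satisfies Lemma 2.3.1.1–2 for every $g$, and the proof below uses no other property of selection. For this function, therefore, no schedule with $\chi_t\ge\phi\mu(t)^c$ converges.

### 4.2. Proof of Theorem 4.1.1

Put $D=\log R$ and $D'=\kappa/s<D$. We build a mountain of slope $D$ that the population can descend along level terraces. Beside it we place a lower cone of slope $D'$.

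*Part 1: The terraces.* For integers $r\ge2$ and $m\ge1$, put $n=2^{r-1}$ and
$$J=(2r+n)m+1+\lceil cn(1+s/2)\rceil .$$
As $m\to\infty$, the ratio $J/((n-1)m)$ tends to $(2r+n)/(n-1)$, and this tends to $1$ as $r\to\infty$. We can therefore fix $r$ and $m$ with
$$D'J<D(n-1)m. \tag{6}$$
For $c=0$, this choice depends only on $D$ and $D'$.

Let $0$ and $1$ be adjacent letters. Consider the words $u\in\{0,1\}^{rm}$ that are constant on each of $r$ consecutive blocks of length $m$. Write $\bar u$ for the complement of $u$. The pair $\{u,\bar u\}$ is determined by the set of block boundaries at which the letter changes. Exchanging the heads of $u$ and $\bar u$ at a boundary gives another complementary pair, with that boundary added to or removed from the set.

A Gray code lists all $n$ subsets of the $r-1$ boundaries, starting from the empty set, so that consecutive subsets differ in one element. It thus gives distinct pairs
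$$\{u_1,\bar u_1\},\dots,\{u_n,\bar u_n\},\qquad u_1=0^{rm},$$
each arising from its predecessor by one exchange of heads. Words from different pairs are at distance at least $m$.

Let $\ell\ge2+rm+nm+J$. For $u\in\{0,1\}^{rm}$ and $0\le k\le nm$, define the creature
$$\langle u,k\rangle=00\;u\;1^k0^{nm-k}\;0\cdots0 .$$
The *terraces* are
$$L_i=\{\langle u,k\rangle:\ u\in\{u_i,\bar u_i\},\ (i-1)m\le k\le im\},\qquad1\le i\le n .$$
To $L_1$ we also add the creatures $\langle1^j0^{rm-j},0\rangle$ for $0\le j\le rm$. We claim that
$$\Delta(L_i,L_j)\ge(j-i)m\qquad(i<j). \tag{7}$$
Indeed, the words $u$ contribute at least $m$, and the values of $k$ contribute at least $(j-i-1)m$. For the added creatures, the values of $k$ alone contribute at least $(j-1)m$.

*Part 2: The fitness function.* Let $y_0=\langle u_n,(n-1)m\rangle\in L_n$. Let $z$ be obtained from $y_0$ by setting its last $J$ letters to $1$. Define $f=e^F$ by
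$$F(x)=\max\Big\{0,\ \ D'\big(J-\Delta(x,z)\big),\ \ D\max_i\big((n-i)m-\Delta(x,L_i)\big)\Big\}.$$
Each term changes by at most $D$ along an edge, so $R(f)\le R$. By (7),
$$\Delta(z,L_i)=J+\Delta(y_0,L_i)\ge J+(n-i)m.$$
Together with (7), this gives
$$F=D(n-i)m\ \text{ on }L_i,\qquad F(x)=D'\big(J-\Delta(x,z)\big)\ \text{ if }\Delta(x,z)\le J. \tag{8}$$
By (6), $\mathscr C_{\max}=L_1$. The cone $\Gamma=\{x:\Delta(x,z)<J\}$ contains no optimal creature.

*Part 3: The flow into $\Gamma$.* We show that there is a constant $N$ such that, whenever $X_t\in[\mathscr C_{\max}]$,
$$\mathbf P(\text{the algorithm reaches }[\Gamma]\text{ within }N\text{ steps}\mid\text{history})\ge K^{-1}\mu(t+N)^J. \tag{9}$$

We prescribe the outcomes of a sequence of steps. In each step at most one of mutation and crossover changes the population, so their order is irrelevant. Write $(x,y)^*$ for the population $(x,y,x,y,\dots)$.

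*Preparation.* Move the uniform population along $L_1$ to $[\langle u_1,0\rangle]$. Each step mutates one creature and selects $s$ copies of the mutant, and at most $(r+1)m$ steps are needed. Then use $rm$ further steps to move the creatures in even positions along $L_1$ to $\langle\bar u_1,0\rangle$. Each of these mutates the second creature and copies the mutant into all even positions.

*Round $i$, for $1\le i<n$.* The round starts from $(\langle u_i,(i-1)m\rangle,\langle\bar u_i,(i-1)m\rangle)^*$ and has three stages.

- In each of $m$ steps, raise the value of $k$ in the first creature by one mutation, and copy the mutant into all odd positions. This gives $(\langle u_i,im\rangle,\langle\bar u_i,(i-1)m\rangle)^*$.
- Exchange the heads of length $2+rm$ in the first pair only. This produces $\langle\bar u_i,im\rangle$. Since $s\ge4$, the second pair still contains $\langle u_i,im\rangle$. Select $(\langle u_i,im\rangle,\langle\bar u_i,im\rangle)^*$.
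- In all $s/2$ pairs, exchange heads at the boundary given by the Gray code. Select $(\langle u_{i+1},im\rangle,\langle\bar u_{i+1},im\rangle)^*$.

*Last step.* Mutate one of the last $J$ letters of a copy of $y_0$ to $1$. The mutant lies in $\Gamma$ and is the fittest creature present. Select $s$ copies of it.

Before the last step, the input of every selection lies in a single terrace, so all its members have equal fitness. Hence Lemma 2.3.1.1 applies to every selection in the sequence. All creatures involved begin with $00$, so Lemma 2.2.1 applies to every crossover.

The sequence uses at most $(2r+n)m+1$ mutations and at most $n(1+s/2)$ exchanges of heads. Now (9) follows from (M2), (M3), (5) and the definition of $J$.

*Part 4: The flow out of $\Gamma$.* Put $j(x)=\min\{\Delta(x,z),J\}$. We claim that
$$Q_t(x,y)\le K\mu(t)^{1+j(y)-j(x)}\qquad\text{if }j(y)>j(x). \tag{10}$$
If $\Delta(x,y)>j(y)-j(x)$, this follows directly from Proposition 3.1.2.2.

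Otherwise $\Delta(x,y)=j(y)-j(x)$, and so $\Delta(y,z)=j(y)\le J$. Every $w$ with $\Delta(x,w)<\Delta(x,y)$ is then closer to $z$ than $y$ is. By (8), the exponent $\xi$ in Proposition 3.1.2.2 is at least $D'$. By (5), $e^{-sg(t)D'}\le\mu(t)/\phi$, and (10) follows.

In the other direction, every $x\in\Gamma\setminus\{z\}$ has a fitter neighbor $y$ with $j(y)=j(x)-1$. By (M2) and Lemma 2.3.1.1, $Q_t(x,y)\ge\mu(t)/K$.

Fix $t_1<T$, use the notation of Lemma 3.2.1 with $\tau=T$, and put
$$U_j=\mathbf E\sum_t\ \sum_{x:\,j(x)=j}I_t(x)\,\mu(t)^{1+J-j}\qquad(0\le j<J).$$
For $1\le j<J$, apply that lemma with $S=\{x:j(x)<j\}$ and $w(t)=\mu(t)^{J-j}$. The two bounds on $Q_t$ give
$$U_j\le K\Big(\iota(\{z\})+\sum_{i<j}U_i\Big).$$
Also $U_0\le\sum_{t_1\le t<T}\mu(t)^{J+1}$. By (10), the expected number of exits from $\Gamma$ in $[t_1,T)$ is at most $K\sum_jU_j$. Induction on $j$ therefore yields
$$\mathbf E\,\#\{\text{exits from }\Gamma\text{ in }[t_1,T)\}\le K\Big(\iota(\{z\})+\sum_{t_1\le t<T}\mu(t)^{J+1}\Big). \tag{11}$$

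*Part 5: Comparison of the flows.* We distinguish two cases.

*Case 1: $\sum_t\mu(t)^{J+1}<\infty$.* Start at $[z]$. For any $t_1$, we have $X_{t_1}=[z]$ with positive probability. If $t_1$ is large, (11) shows that no later exit from $\Gamma$ occurs with conditional probability at least $1/2$. The algorithm does not converge.

*Case 2: $\sum_t\mu(t)^{J+1}=\infty$.* Suppose that $\liminf_t\mathbf P(X_t\in[\mathscr C_{\max}])>0$. The event in (9) produces an entry into $\Gamma$ in $[t,t+N)$, and each entry is counted for at most $N$ values of $t$. Thus the expected number of entries before $T$ is at least $K^{-1}\sum_{t<T}\mu(t)^J-K$.

Entries exceed exits by at most one, so (11) gives
$$\sum_{t<T}\mu(t)^J\le K\Big(1+\sum_{t<T}\mu(t)^{J+1}\Big)\qquad\text{for all }T.$$
This is impossible, because $\mu(t)\to0$ and the right-hand side diverges. Hence $\liminf_t\mathbf P(X_t\in[\mathscr C_{\max}])=0$. □

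## 5. Extensions to other crossover operators

### 5.1. Gene-lottery crossover at a constant rate

Gene-lottery crossover [9, Definition 2.5.1] replaces each letter, independently with probability $\chi_t$, by the letter at the same spot of a uniformly drawn creature. It is not conservative, but it creates no new letter at any spot.

**Theorem 5.1.1.** *Let $s\ge2$ and let mutation be local. Suppose that gene-lottery crossover is applied before mutation, with $\chi_t\ge\chi>0$, and that $\mu(t)R(f)^{2g(t)}$ is bounded. Then the algorithm converges if and only if $\sum_t\mu(t)e^{-d^*g(t)}=\infty$.*

**Proof.** Put $\varepsilon=e^{-g(t)}$ and $D=\log R(f)$, so that $\mu\le K\varepsilon^{2D}$. By Proposition 3.2.4, it suffices to check (3) and (4).

Let $x\sim z$. With probability at least $K^{-1}\mu\varepsilon^{(F(x)-F(z))^+}$, a single mutation produces $z$ and at least one copy of it survives selection. If the result is not yet $[z]$, the next lottery turns it into $[z]$ with probability at least $(\chi/s)^s$. Together with (M3), this gives (3).

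Still for $x\sim z$, an excursion from $[x]$ to $[z]$ either contains two mutations or begins with the single mutation to $z$. In the second case, $z$ must survive a selection in which $x$ is present. Hence
$$Q_t(x,z)\le K\mu^2+K\mu\varepsilon^{(F(x)-F(z))^+}\le K\mu\varepsilon^{b(x,z)}.$$
If $m=\Delta(x,z)\ge2$, at least $m$ mutations are needed, and $b(x,z)\le mD\le2(m-1)D$. Then $Q_t(x,z)\le K\mu^m\le K\mu\varepsilon^{b(x,z)}$. This proves (4). □

### 5.2. Arbitrary annealed crossover

Put $V=\max F-\min F$.

**Theorem 5.2.1.** *Let $s\ge2$, and let $\nu(t)$ be a deterministic non-increasing sequence. Suppose that:*

- *in step $t$, crossover changes the population with probability at most $\nu(t)$;*
- *in step $t$, mutation replaces some letter by a non-adjacent one with probability at most $\nu(t)\mu(t)$;*
- *$(\mu(t)+\nu(t))\,e^{sVg(t)}$ is bounded.*

*Then the algorithm converges if and only if $\sum_t\mu(t)e^{-sd^*g(t)}=\infty$.*

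**Proof.** Put $\varepsilon=e^{-sg(t)}$. For large $t$, crossover changes nothing with probability at least $1/2$. So (3) follows from (M2) and Lemma 2.3.1.3.

An excursion from $[x]$ to $[z]\neq[x]$ has a mutation in its first step. Call it exceptional if it contains a second mutation, a non-adjacent replacement, or a change made by crossover. Exceptional excursions have total probability at most
$$K\mu(\mu+\nu)\le K\mu\varepsilon^V\le K\mu\varepsilon^{b(x,z)}.$$
In any other excursion to $[z]$, we have $z\sim x$, and $x$ is present at the last selection. The expected number of selections following an initial mutation is at most $K\mu/\theta$. By Lemma 2.3.1.2, these excursions contribute at most $K\mu\varepsilon^{(F(x)-F(z))^+}$. This proves (4), and Proposition 3.2.4 applies. □

The algorithm of [9, Theorem 3.3.2] has a parameter $\kappa_0\ge1$ and uses the following schedules for $t\ge t_0$:
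$$\mu(t)=\phi_Mt^{-a},\qquad a=\frac1{\kappa_0s\ell},\qquad \chi_t=\phi_C\mu(t)^{\kappa_0\ell+1},\qquad g(t)=B\log(t-t_0+2).$$
Its noise parameter $\mu_0(t)$ is bounded away from zero if $\kappa_0=1$, and equals $\phi_0\mu(t)^{\kappa_0-1}$ otherwise. Put $a'=a$ in the first case and $a'=a\min\{1,\kappa_0-1\}$ in the second.

**Corollary 5.2.2.** *For population-independent $f$, the algorithm of [9, Theorem 3.3.2] converges whenever $0<B\le a'/(sV)$. This holds for every rational generalized crossover and without the condition $s>\kappa_0\ell$.*

**Proof.** By [9, Eq. (15)], crossover changes a population with probability $O(\chi_t)$. Use the complete graph on $\mathscr A$ if $\kappa_0=1$, and the graph of close neighbors otherwise. Theorem 5.2.1 then applies with $\nu(t)=Kt^{-a'}$. The series diverges, since $a+sBd^*\le a+a'\le1$. □

## 6. Conclusion

For population-independent fitness and conservative crossover, condition (1) replaces the large population, the fully positive mutation and the annealed crossover of [9, Theorem 3.3.2]. Under (1), convergence is decided by one series, which does not involve the crossover operator. For regular crossover and even $s\ge4$, the exponent $s\log R$ is the exact threshold over all genome lengths. It is the same for a constant crossover rate as for any polynomially annealed one.

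We have not determined the shortest genome on which failure beyond the threshold occurs. Nor do we claim that the bounds on the selection pressure in Section 5 are optimal.
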